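# Sampling Theorem for the Least Favorable Arrangement of Signal and Noise Spectra

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider the reconstruction of a complex-valued stationary signal on $\mathbf R^d$ from *degraded, noisy* sampled values. The noise is stationary and uncorrelated with the signal, and both have integrable spectral densities. Sample points and reconstruction functions are chosen optimally, with $D$ points per unit volume of a growing window. For every joint distribution of the values of the two spectra and the pulse response, we determine *exactly* the supremum of the limiting mean square error over all arrangements of these values in frequency. After convexification in $D$, it is the error of the Wiener filter under additional white noise of level $\kappa$, where $D=\int p/(p+\kappa)$ and $p$ is the spectral density of the sampled process. The upper bound follows from known identities for volume sampling. The main contribution is the converse: an arithmetic arrangement on which *every* set of sample points aliases almost like a mixture of white noises. We deduce the exact worst-case limit of noise suppression for asymptotically unbiased reconstruction, and the exact worst-case gap between interpolation and best approximation.

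*Keywords and phrases*: Nonuniform sampling, Correlated noise, Optimal noise suppression, Landau rate, Volume sampling

## 1 Introduction

The classical sampling theorem [1] also tells us how to suppress noise. Suppose that a low-pass signal is sampled uniformly at $\gamma\ge1$ times the Nyquist rate, in wideband noise of power $\sigma^2$. An ideal low-pass filter then returns the signal together with noise of power

$$\sigma^2/\gamma. \tag{1}$$

This rule relies on the shape of the band and on the flatness of the noise spectrum.

Ogawa and Hirabayashi [2] removed both restrictions for a *given* finite set of sample points. They found all unbiased linear reconstructions of least variance, for an arbitrary measuring device and an arbitrary noise covariance. Their result leads to the question of how much suppression can be guaranteed when the sample points are optimized as well.

If filters in front of the sampler may be designed freely, the least error depends only on the distribution of the values of the spectra [3]. For point samples it also depends on where those values lie, because their positions decide what is aliased onto what. Earlier results on this problem fall into two groups.

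The first group gives upper bounds in terms of eigenvalues; see [4] for a survey. Volume sampling [5, 6, 7] selects points with probability proportional to a Gram determinant, and its expected error equals that of a ridge regression [8, 9]. These formulas evaluate one particular design. They leave open whether stationarity always allows a better one.

The second group gives obstructions valid for all sets of sample points. It begins with Landau's density theorem [10]. It includes bands without a Riesz basis of exponentials [11, 12, 13] and the trade-off between density and frame bounds [14]. These results concern the stability of sampling on a band with a flat weight. They do not give the error for general signal and noise spectra.

This article proves that the bound from the first group is the exact worst-case answer, once it is convexified in the sampling rate. This holds for every distribution of spectral values and every rate, for complex-valued stationary signals and noises with integrable spectral densities. To our knowledge, no such converse was known. One consequence concerns asymptotically unbiased reconstruction in wideband noise at $\gamma>1$ times the Landau rate. For the least favorable bands, Eq. (1) must be replaced by

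$$\sigma^2/(\gamma-1), \tag{2}$$

however the sample points are placed.

The difficulty is that the points are chosen after the spectrum is known. We construct a spectrum whose random translate consists of many independent layers. Translating a spectrum changes no sampling error, a symmetry also exploited in [11]. Hence a conclusion that holds on average for fixed points becomes a conclusion about one spectrum and all sets of points.

Section 2 sets up the problem, and Section 3 determines the optimal error. Unbiased reconstruction is treated in Section 4, and the noiseless case in Section 5. The lemmas are proved in Section 6.

## 2 Formulation of the Sampling Problem

Let the signal $f$ and the noise $\varepsilon$ be uncorrelated, zero-mean, complex-valued, wide-sense stationary processes on $\mathbf R^d$. Their spectral densities are $s,q\in L^1(\mathbf R^d)$. The measuring device is a filter $A_1$ with a bounded measurable frequency response $a$. In the terminology of [2], a general $a$ is a real pulse and $a=1$ is an ideal pulse. The sampled values are

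$$y_n=(A_1f)(x_n)+\varepsilon(x_n)\qquad(n=1,\dots,N).$$

The sampled process has the spectral density

$$p=|a|^2s+q,$$

and we assume $\int p>0$. Integrals without indicated variables are taken over the frequency $\xi\in\mathbf R^d$.

On the window $C_R=[0,R]^d$ we reconstruct $f$ by

$$\hat f(x)=\sum_{n=1}^N y_nu_n(x),\qquad u_n\in L^2(C_R). \tag{3}$$

Put $e_x(\xi)=e^{2\pi i x\cdot\xi}$ and $h_x=\sum_nu_n(x)e_{x_n-x}$. The spectral representation gives

$$\mathbb E|\hat f(x)-f(x)|^2=\int\left(s|1-ah_x|^2+q|h_x|^2\right). \tag{4}$$

**Definition 1.** *For $D>0$, the 'optimal error at rate $D$' is*

$$J_R(D)=\inf\frac1{R^d}\int_{C_R}\mathbb E|\hat f(x)-f(x)|^2\,dx,$$

*where the infimum is over all $N\le DR^d$, all $x_1,\dots,x_N\in\mathbf R^d$, and all $u_1,\dots,u_N$.*

The points may cluster and may lie outside the window. No stability is required of Eq. (3).

**Definition 2.** *A triple $(s',q',a')$ is a 'rearrangement' of $(s,q,a)$ if, for every Borel set $B\subset([0,\infty)^2\setminus\{0\})\times\mathbf C$, the preimages of $B$ under the two triples have the same Lebesgue measure.*

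The sampling problem of this paper is to find the supremum of the optimal error over all rearrangements as $R\to\infty$. This is the best error bound that can be stated in terms of the distribution of spectral values.

## 3 Optimal Reconstruction Error

We write $|B|$ for the cardinality or the measure of a set $B$, and $1_B$ for its indicator. Functions are identified with multiplication operators. For a finite set $X$ of points, let $\mathcal S_X=\operatorname{span}\{e_x:x\in X\}$. The distance in $L^2(p\,d\xi)$ is denoted by $\operatorname{dist}_p$.

For $0<\kappa<\infty$, define

$$W(\kappa)=\int\frac{s(q+\kappa)}{p+\kappa},\qquad \rho(\kappa)=\int\frac p{p+\kappa}, \tag{5}$$

and extend both to $[0,\infty]$ by their limits. The number $W(\kappa)$ is the error of the Wiener filter that sees the whole process with additional white noise of level $\kappa$. Let

$$\Phi(D)=\inf\left\{\int W\,d\nu:\ \int\rho\,d\nu\le D\right\}, \tag{6}$$

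where $\nu$ runs over the finitely supported probability measures on $(0,\infty)$. The function $\Phi$ is convex, continuous, and nonincreasing on $(0,\infty)$, and $0\le\Phi\le\|s\|_1$. It is invariant under rearrangement.

**Theorem 1.** (Least favorable arrangement) *Under the assumptions of Section 2, the following statements hold.*

*(i) Every rearrangement of $(s,q,a)$ satisfies*

$$\limsup_{R\to\infty}J_R(D)\le\Phi(D)\quad\text{for all }D>0.$$

*(ii) For every $\epsilon>0$ there is a rearrangement such that*

$$\liminf_{R\to\infty}J_R(D)\ge\Phi(D)-\epsilon\quad\text{for all }D>0.$$

We first eliminate the reconstruction functions. Let $g=\bar as/p$, with $g=0$ where $p=0$. Then $p|g|^2\le s$, and the integrand of Eq. (4) equals $s-p|g|^2+p|g-h_x|^2$. Thus, for given points $X$, the least error at $x$ is

$$W(0)+\operatorname{dist}_p(ge_x,\mathcal S_X)^2. \tag{7}$$

The normal equations show that it is attained by continuous functions $u_n$. We also have

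$$\psi(\kappa):=W(\kappa)-W(0)=\int|g|^2\frac{p\kappa}{p+\kappa}. \tag{8}$$

The proof of Theorem 1 has three ingredients. Lemma 1 supplies good sample points. Lemma 2, which is the central step, constructs the least favorable arrangement in a finite model. Lemma 3 reduces the sampling problem to that model.

**Lemma 1.** *For $0<\kappa<\infty$ there are random finite sets $X_R\subset C_R$ such that*

$$\limsup_{R\to\infty}\frac{\mathbb E|X_R|}{R^d}\le\rho(\kappa),\qquad
\limsup_{R\to\infty}\frac1{R^d}\,\mathbb E\int_{C_R}\operatorname{dist}_p(ge_x,\mathcal S_{X_R})^2dx\le\psi(\kappa).$$

This is a stationary form of the volume sampling identities in [7, 8, 9]. Section 6.1 includes a proof for completeness.

We now describe the finite model. Let $\Gamma=\{0,\dots,K-1\}$. A subspace $\mathcal E$ of $\ell^2(\Gamma;\mathbf C^r)$ is called *exponential* if it is spanned by functions $k\mapsto\zeta^kv$ with $|\zeta|=1$ and $v\in\mathbf C^r$. For a positive function $w$ on $\Gamma$, let $\Pi(w)$ be the orthogonal projection onto $w^{1/2}\mathcal E$.

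Given levels $p_1,\dots,p_M>0$ and a coloring $c:\Gamma\to\{1,\dots,M\}$, write $p_c(k)=p_{c(k)}$ and

$$\tau_j(\mathcal E)=\operatorname{tr}\left(1_{\{c=j\}}\Pi(p_c)\right). \tag{9}$$

These numbers add up to $\dim\mathcal E$. They tell how the samples are shared among the levels. The coloring is called *balanced* if each color is used $K/M$ times.

**Lemma 2.** *For all $p_1,\dots,p_M>0$ and $\eta>0$, there are $K$ and a balanced coloring with the following property. For every $r\ge1$ and every exponential subspace $\mathcal E$, there is a probability measure $\nu$ on $[0,\infty]$ such that*

$$\left|\frac M{Kr}\tau_j(\mathcal E)-\int\frac{p_j}{p_j+\kappa}\,d\nu(\kappa)\right|\le\eta\qquad(j=1,\dots,M). \tag{10}$$

The essential point is that one measure $\nu$ serves all colors. No choice of sample points can favor a level by more than Wiener filters in white noise do, up to the error $\eta$. The proof occupies Sections 6.2 and 6.3.

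**Lemma 3.** *Fix a balanced coloring $c$, numbers $p_j>0$ and $g_j\in\mathbf C$, and $\ell>0$. Put*

$$\lambda=(M\ell/K)^{1/d},\qquad I_k=\lambda\left([k,k+1)\times[0,1)^{d-1}\right)\quad(k\in\Gamma).$$

*Let $p^\circ=p_{c(k)}$ and $g^\circ=g_{c(k)}$ on $I_k$, and let both vanish elsewhere. There are integers $r=r(R)$ with $Kr/M=\ell R^d+o(R^d)$ for which the following holds. For each finite $X$ there is an exponential subspace $\mathcal E$ with $\dim\mathcal E\le|X|$ and*

$$\int_{C_R}\operatorname{dist}_{p^\circ}(g^\circ e_x,\mathcal S_X)^2dx\ge\sum_{j=1}^Mp_j|g_j|^2\left(\frac{Kr}M-\tau_j(\mathcal E)\right)-o(R^d). \tag{11}$$

*The last term does not depend on $X$.*

The proof is given in Section 6.4.

**Proof of Theorem 1**

(i) Take a finitely supported $\nu$ with $\int\rho\,d\nu<D$, and let $\epsilon>0$. Draw $\kappa$ from $\nu$ and then draw points by Lemma 1. For a large fixed $R_0$, the expected number of points in $C_{R_0}$ is less than $DR_0^d$. The expected integral of the squared distance is less than $(\int\psi\,d\nu+\epsilon)R_0^d$.

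Cover $C_R$ by $\lceil R/R_0\rceil^d$ translates of $C_{R_0}$, and use an independent copy of the design in each. Points in other cubes can only decrease the distance. By the law of large numbers and Eq. (7), $J_R(D)\le\int W\,d\nu+\epsilon$ for all large $R$. The continuity of $\Phi$ gives (i).

(ii) Choose $D_0>0$ with $\Phi(D_0)\ge\Phi(0+)-\epsilon$, and put $\mu_0=\|s\|_1/D_0$. At each $D\ge D_0$, the convex function $\Phi$ has a supporting line of slope $-\mu$ with $0\le\mu\le\mu_0$. Since $W(\kappa)\ge\Phi(\rho(\kappa))$ for $0<\kappa<\infty$, we have

$$\psi(\kappa)+\mu\rho(\kappa)\ge\Phi(D)-W(0)+\mu D\qquad(0<\kappa\le\infty). \tag{12}$$

All choices below are independent of $D$.

*Step 1: finitely many levels.* For $\delta>0$, choose disjoint sets $F_1,\dots,F_M$ of a common measure $\ell$, and functions $\tilde p=\sum p_j1_{F_j}$ and $\tilde g=\sum g_j1_{F_j}$ with $p_j>0$, such that

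$$\tilde p\le p,\qquad\int(1+|g|^2)(p-\tilde p)\le\delta,\qquad\int\tilde p\,|g-\tilde g|^2\le\delta. \tag{13}$$

To obtain them, approximate by simple functions, cut their common level sets into pieces of equal small measure, and discard the remainders.

Define $\tilde\rho$ and $\tilde\psi$ from $\tilde p$ and $\tilde g$ by the integrals in Eqs. (5) and (8). The map $p\mapsto p\kappa/(p+\kappa)$ is increasing and 1-Lipschitz. Hence $0\le\rho-\tilde\rho\le\delta/\kappa$, and $\tilde\psi\to\psi$ uniformly as $\delta\to0$.

Fix $\kappa_0>0$ with $\psi(\kappa_0)\le\epsilon$. For $\kappa\ge\kappa_0$ we use Eq. (12) directly. For $\kappa<\kappa_0$ we use $\tilde\psi(\kappa)+\mu\tilde\rho(\kappa)\ge\mu\tilde\rho(\kappa_0)$ and Eq. (12) at $\kappa_0$. For small $\delta$ this yields

$$\tilde\psi(\kappa)+\mu\tilde\rho(\kappa)\ge\Phi(D)-W(0)+\mu D-2\epsilon\qquad(0\le\kappa\le\infty). \tag{14}$$

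We also require $2\sqrt{\delta\|s\|_1}+\delta\le\epsilon$.

*Step 2: the rearrangement.* Apply Lemma 2 with $\eta$ so small that

$$\eta\,\ell\sum_j\left(p_j|g_j|^2+\mu_0\right)\le\epsilon,$$

and form the cells $I_k$ of Lemma 3. The cells of color $j$ have total measure $\ell$. Measurable subsets of $\mathbf R^d$ of equal measure are isomorphic up to null sets. We can therefore transport the values of $(s,q,a)$ from $F_j$ to the cells of color $j$. The rest of $\{s+q>0\}$ is transported to the complement of all cells.

Let $p'$ and $g'$ belong to this rearrangement. By Eq. (13),

$$\operatorname{dist}_{p^\circ}(g^\circ e_x,\mathcal S_X)\le\operatorname{dist}_{p'}(g'e_x,\mathcal S_X)+\sqrt\delta.$$

The distance on the right is at most $\|s\|_1^{1/2}$, so

$$\operatorname{dist}_{p'}(g'e_x,\mathcal S_X)^2\ge\operatorname{dist}_{p^\circ}(g^\circ e_x,\mathcal S_X)^2-\epsilon. \tag{15}$$

*Step 3: arbitrary sample points.* Let $|X|\le DR^d$. Take $\mathcal E$ from Lemma 3 and $\nu$ from Lemma 2. Since $\sum_j\tau_j(\mathcal E)\le DR^d$, Eqs. (10) and (11) give

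$$\frac1{R^d}\int_{C_R}\operatorname{dist}_{p^\circ}(g^\circ e_x,\mathcal S_X)^2dx+\mu D\ \ge\ \int(\tilde\psi+\mu\tilde\rho)\,d\nu-\epsilon-o(1),$$

uniformly in $X$. Together with Eqs. (14), (15), and (7), this shows that $\liminf J_R(D)\ge\Phi(D)-4\epsilon$ for $D\ge D_0$.

For $D<D_0$, the inequality $J_R(D)\ge J_R(D_0)$ gives the bound $\Phi(D)-5\epsilon$. Replacing $\epsilon$ by $\epsilon/5$ completes the proof. □

The convexification in Eq. (6) cannot be omitted. Let $a=1$, let $s$ be the indicator of a set of measure one, and let $q$ be $q_0>1$ times the indicator of a disjoint set of measure one. Then $\rho(\kappa)>2(1-W(\kappa))$ for $0<\kappa<\infty$, with equality at both ends. Hence $\Phi(D)=1-D/2$ for $0<D<2$, which is smaller than the value given by any single admissible $\kappa$. This error is approached by sampling in bursts at rate 2.

**Remark.** If $f$ and $\varepsilon$ are independent circularly symmetric Gaussian processes, the conditional error depends only on the points used, even when they are chosen sequentially [15]. Part (ii) then covers nonlinear and adaptive methods with at most $DR^d$ samples.

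The equation $\rho(\kappa)=D$ has the form of the Tse–Hanly equation for random spreading sequences [16]. Thus, on the least favorable arrangements, optimized sample points obey the law of random linear measurements, apart from time sharing. We do not claim that the supremum is attained, and the number of cells in our construction grows very quickly as $\epsilon\to0$.

## 4 Limit of Optimum Noise Suppression

We turn to the criterion of [2], in which the noise is minimized subject to unbiasedness. The signal is now known only to have its spectrum in a measurable band $\Omega$ with $0<|\Omega|<\infty$. Assume that $|a|$ is bounded away from zero on $\Omega$. For a formula (3), the mean bias and the mean noise power are

$$B_R=\frac1{R^d}\int_{C_R}\int_\Omega|1-ah_x|^2\,d\xi\,dx,\qquad V_R=\frac1{R^d}\int_{C_R}\int q|h_x|^2\,d\xi\,dx.$$

Finitely many samples cannot reproduce the whole band, so we impose unbiasedness in the limit.

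**Definition 3.** *A family of formulas (3), indexed by $R$ and using at most $DR^d$ points, is 'asymptotically unbiased' if $B_R\to0$. The infimum of $\limsup V_R$ over such families is denoted by $V(D)$.*

**Theorem 2.** (Optimum noise suppression with a real pulse) *Let $\Omega$ and $a$ be as above, let $q\in L^1$, and let $D>|\Omega|$. Put*

$$\kappa_D=\inf\left\{\kappa>0:\ \int_{\Omega^c}\frac q{q+\kappa}\le D-|\Omega|\right\}.$$

*Then the supremum of $V(D)$ over all rearrangements of $(1_\Omega,q,a)$ is*

$$V^*=\int_\Omega\frac{q+\kappa_D}{|a|^2}. \tag{16}$$

*Proof.* Let $W_t,\rho_t,\Phi_t$ correspond to $s=t1_\Omega$. For this signal, the mean error of a formula is $tB_R+V_R$. For finite $\kappa$, the functions $W_t$ and $\rho_t$ increase with $t$ to

$$W_\infty(\kappa)=\int_\Omega\frac{q+\kappa}{|a|^2},\qquad\rho_\infty(\kappa)=|\Omega|+\int_{\Omega^c\cap\{q>0\}}\frac q{q+\kappa}.$$

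Every $\kappa>\kappa_D$ is admissible in Eq. (6), so $\Phi_t(D)\le V^*$. By Theorem 1 (i), for each $t$ and all large $R$ there is a formula with $tB_R+V_R\le V^*+1/t$. Letting $t$ grow slowly with $R$ shows that $V(D)\le V^*$ for every rearrangement.

Conversely, an asymptotically unbiased family satisfies $\limsup V_R=\limsup(tB_R+V_R)$ for each $t$. Theorem 1 (ii) therefore gives $\sup V(D)\ge\Phi_t(D)$. It remains to show that $\Phi_\infty:=\lim_t\Phi_t(D)\ge V^*$.

Choose admissible measures $\nu_t$ with $\int W_t\,d\nu_t\le\Phi_t(D)+1/t$. Let $\nu$ be a weak limit point on $[0,\infty]$ as $t\to\infty$. Monotonicity in $t$ and lower semicontinuity in $\kappa$ give, for every fixed $t$,

$$\int W_t\,d\nu\le\Phi_\infty,\qquad\int\rho_t\,d\nu\le D.$$

Since $W_t(\infty)=t|\Omega|$, the measure $\nu$ has no mass at $\infty$. By monotone convergence, both inequalities hold for $t=\infty$.

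The function $W_\infty$ is affine and strictly increasing, and $\rho_\infty$ is convex. Thus the mean $\bar\kappa$ of $\nu$ is finite and satisfies $\rho_\infty(\bar\kappa)\le D$. It follows that $\bar\kappa\ge\kappa_D$ and $\Phi_\infty\ge W_\infty(\bar\kappa)\ge V^*$. □

In Eq. (16), the term containing $q$ is the noise inside the band, which unbiased reconstruction cannot remove. The noise outside the band returns as white noise of level $\kappa_D$.

**Corollary 1.** *Let $a=1$, $\sigma^2=\int_{\Omega^c}q$, and $D=\gamma|\Omega|$ with $\gamma>1$. Then*

$$V(D)-\int_\Omega q\le\frac{\sigma^2}{\gamma-1}. \tag{17}$$

*If the noise outside $\Omega$ is spread uniformly over a set of measure $B\ge D-|\Omega|$, then the supremum of the left side over rearrangements is*

$$\sigma^2\left(\frac1{\gamma-1}-\frac{|\Omega|}B\right). \tag{18}$$

*Proof.* The inequality $q/(q+\kappa)\le q/\kappa$ gives $\kappa_D\le\sigma^2/(D-|\Omega|)$. In the uniform case, $\kappa_D=\sigma^2/(D-|\Omega|)-\sigma^2/B$. □

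Letting $B\to\infty$ gives Eq. (2). This is a limit of wideband stationary noises. Errors drawn independently at each measurement have no integrable spectral density and are outside our model.

## 5 Interpolation Compared with Best Approximation

Let $q=0$ and $a=1$. The optimal formula then interpolates the sampled values. How close does it come to the best approximation?

Let $s^*$ be the decreasing rearrangement of $s$ on $(0,\infty)$. The best approximation of $f$ by a process with a band of measure $D$ has the error

$$\Lambda(D)=\int_D^\infty s^*(t)\,dt.$$

This is the benchmark that is reached in [3] by designing filters in front of the sampler.

**Corollary 2.** *Let $q=0$, $a=1$, and $0<D<|\{s>0\}|$. Then*

$$\Phi(D)=D\kappa_*,\qquad\text{where}\quad\int\frac s{s+\kappa_*}=D. \tag{19}$$

*Proof.* Here $W(\kappa)=\kappa\rho(\kappa)$, and

$$(W+\mu\rho)'(\kappa)=\int\frac{s(s-\mu)}{(s+\kappa)^2}.$$

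Choose $\mu>0$ so that this vanishes at $\kappa_*$. The integrand at $\kappa$ is the integrand at $\kappa_*$ multiplied by $(s+\kappa_*)^2/(s+\kappa)^2$. This factor increases with $s$ if $\kappa>\kappa_*$ and decreases if $\kappa<\kappa_*$. Subtracting its value at $s=\mu$ shows that the derivative is nonnegative in the first case and nonpositive in the second. Hence $\kappa_*$ minimizes $W+\mu\rho$, and the point mass at $\kappa_*$ is optimal in Eq. (6). □

Three conclusions follow from Theorem 1 and Corollary 2.

(1) In the range of Corollary 2, interpolation matches $\Lambda(D)$ for all arrangements if and only if $s$ is constant on $\{s>0\}$. Indeed, $\Lambda(D)$ is the minimum of $\int s(1-\theta)$ over $0\le\theta\le1$ with $\int\theta=D$, and $\Phi(D)$ is its value at $\theta=s/(s+\kappa_*)$. This $\theta$ lies strictly between 0 and 1 on $\{s>0\}$, so it is a minimizer exactly when $s$ is constant there.

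(2) For $0\le B<D$ we have $D\le B+\Lambda(B)/\kappa_*$, and hence

$$\Phi(D)\le\frac D{D-B}\,\Lambda(B).$$

This is the analogue of the bound in [6]. The factor cannot be improved for stationary signals. To see this, take $s=t$ on a set of measure $B$ and $s=1/t$ on a disjoint set of measure $t$, and let $t\to\infty$.

(3) Suppose that $s^*(t)\sim t^{-\alpha}$ as $t\to\infty$, where $\alpha>1$. Dominated convergence gives $\kappa^{1/\alpha}\rho(\kappa)\to\int_0^\infty(1+u^\alpha)^{-1}du$ as $\kappa\to0$. Therefore

$$\lim_{D\to\infty}\frac{\Phi(D)}{\Lambda(D)}=(\alpha-1)\left(\frac{\pi/\alpha}{\sin(\pi/\alpha)}\right)^{\alpha}.$$

For $\alpha=2$, the worst-case cost of using point samples is the factor $\pi^2/4$.

## 6 Proofs of auxiliary results

### 6.1 Proof of Lemma 1

Put $v_x=\sqrt p\,e_x\in L^2(\mathbf R^d)$. Define $F\varphi=\int_{C_R}\varphi(x)v_x\,dx$ for $\varphi\in L^2(C_R)$, and let $G=FF^*$. The operator $G$ has finite trace. With $\operatorname{Gr}$ denoting the Gram determinant, the Fredholm expansion reads

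$$\sum_{N\ge0}\frac{\kappa^{-N}}{N!}\int_{C_R^N}\operatorname{Gr}(v_{x_1},\dots,v_{x_N})\,dx_1\cdots dx_N=\det(I+G/\kappa). \tag{20}$$

After normalization, the left side defines the law of $X_R$. Logarithmic differentiation in $\kappa$ gives

$$\mathbb E|X_R|=\operatorname{tr}\left(G(G+\kappa)^{-1}\right)=\int_{C_R}\langle(G+\kappa)^{-1}v_x,v_x\rangle\,dx. \tag{21}$$

Let $v\in L^2(\mathbf R^d)$. Adjoin to $C_R$ an atom of mass $t$ that carries the vector $v$. This multiplies the right side of Eq. (20) by $1+t\langle(G+\kappa)^{-1}v,v\rangle$. Adjoining $v$ to a family multiplies its Gram determinant by the squared distance from $v$ to its span. Comparing the coefficients of $t$, we obtain

$$\mathbb E\operatorname{dist}(v,\sqrt p\,\mathcal S_{X_R})^2=\kappa\langle(G+\kappa)^{-1}v,v\rangle=\min_\varphi\left\{\|v-F\varphi\|^2+\kappa\|\varphi\|^2\right\}. \tag{22}$$

The minimum of $\int(p|g-h|^2+\kappa|h|^2)$ over $h$ is $\psi(\kappa)$. Fourier transforms of smooth compactly supported functions are dense in the Schwartz space, and hence in $L^2((p+\kappa)d\xi)$. So the minimum is attained within any $\epsilon>0$ by some $h=\int\varphi_0(u)e_u\,du$ with $\varphi_0\in C_c^\infty$.

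In Eq. (22), take $v=\sqrt p\,ge_x$ and $\varphi=\varphi_0(\cdot-x)$. This gives the bound $\psi(\kappa)+\epsilon$ outside a boundary layer of $C_R$ of fixed width. Inside that layer, $\varphi=0$ gives the bound $\int p|g|^2$. The second assertion follows.

The same argument with $g$ replaced by $1$ bounds the limit superior of the mean of $\kappa\langle(G+\kappa)^{-1}v_x,v_x\rangle$ by $\kappa\rho(\kappa)$. Equation (21) then gives the first assertion. □

### 6.2 Changing the weight on several sets

Let $\mathcal E\ne\{0\}$ be any subspace of $\ell^2(\Gamma;\mathbf C^r)$, and let the columns of $O$ be an orthonormal basis of it. Put

$$Y(w)=O(O^*wO)^{-1}O^*.$$

Then $\Pi(w)=w^{1/2}Y(w)w^{1/2}$ and $\|Y(w)\|\le1/\min w$. Moreover,

$$Y(w)-Y(w')=Y(w')(w'-w)Y(w)=Y(w)(w'-w)Y(w'). \tag{23}$$

Write $w^{U,\theta}$ for the weight that equals the constant $\theta$ on $U$ and equals $w$ elsewhere. The Hilbert–Schmidt norm is denoted by $\|\cdot\|_2$.

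**Lemma 4.** *(i) For every positive $w$ and $U\subset\Gamma$ there is a positive measure $\nu_U$ on $[0,\infty]$, of mass $r|U|$, such that*

$$\operatorname{tr}\left(1_U\Pi(w^{U,\theta})\right)=\int\frac\theta{\theta+\kappa}\,d\nu_U(\kappa)\quad\text{for all }\theta>0.$$

*(ii) Let $U_i$ be disjoint subsets of $\Gamma$ with union $B$. Let $w'$ equal a constant $\theta_i$ on each $U_i$, and equal $w$ outside $B$. If $w$ and $w'$ take values in $[p_-,p_+]\subset(0,\infty)$, then*

$$\sum_i\left|\operatorname{tr}\left(1_{U_i}\Pi(w')\right)-\int\frac{\theta_i\,d\nu_{U_i}}{\theta_i+\kappa}\right|\le\frac{p_+^3}{p_-^2}\left(r|B|\sum_{i\ne i'}\|1_{U_i}Y(w)1_{U_{i'}}\|_2^2\right)^{1/2}. \tag{24}$$

*Proof.* (i) Put $A=O^*w1_{U^c}O$ and $C=O^*1_UO$. The matrix $A+C$ is positive definite, and the trace in question is $\operatorname{tr}(\theta C(A+\theta C)^{-1})$.

The matrix $(A+C)^{-1/2}C(A+C)^{-1/2}$ has at most $r|U|$ nonzero eigenvalues $\alpha_i$, all in $(0,1]$. Diagonalizing it, we find that the trace equals

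$$\sum_i\frac{\theta\alpha_i}{1-\alpha_i+\theta\alpha_i}.$$

Let $\nu_U$ have a unit mass at each $(1-\alpha_i)/\alpha_i$, and put the remaining mass at $\infty$.

(ii) Put $\Delta=w'-w$ and

$$Z=1_BY(w)1_B,\qquad Z_0=\sum_i1_{U_i}Y(w)1_{U_i},$$

$$Z'=1_BY(w')1_B,\qquad Z_0'=\sum_i1_{U_i}Y(w^{U_i,\theta_i})1_{U_i}.$$

Equation (23) gives $Z'=(I-Z'\Delta)Z$. Applied to each $U_i$ separately, it gives $Z_0'=Z_0(I-\Delta Z_0')$. Hence

$$Z'-Z_0'=(I-Z'\Delta)(Z-Z_0)(I-\Delta Z_0').$$

Each outer factor has norm at most $1+(p_+-p_-)/p_-=p_+/p_-$. By (i), the left side of Eq. (24) is

$$\sum_i\theta_i\left|\operatorname{tr}\left(1_{U_i}(Z'-Z_0')\right)\right|\le p_+\sqrt{r|B|}\,\|Z'-Z_0'\|_2\le\frac{p_+^3}{p_-^2}\sqrt{r|B|}\,\|Z-Z_0\|_2.$$

This is the required estimate. □

### 6.3 Proof of Lemma 2

Let $p_-$ and $p_+$ be the smallest and the largest level. Let $L\ge2$ be an integer, to be chosen at the end.

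*Step 1: the coloring.* By Dirichlet's theorem, there are distinct primes $m_b\ge L^4$, for $b=1,\dots,L^2$, with $m_b\equiv1\pmod{LM}$. Let $H_b$ be the set of nonzero $L$-th power residues modulo $m_b$. Its density satisfies

$$\beta_b:=\frac{|H_b|}{m_b}=\frac{m_b-1}{Lm_b}\ge\frac1{2L}.$$

The indicator of $H_b$ is the average of the $L$ multiplicative characters whose order divides $L$, each extended by zero at $0$. If $z\not\equiv0$ and $\chi,\chi'$ are not both trivial, the Jacobi sum estimate [17, Chapter 8] states that $|\sum_x\chi(x)\chi'(x-z)|\le\sqrt{m_b}$. Therefore

$$\frac{|H_b\cap(H_b+z)|}{m_b}\le\frac1{L^2}+\frac1{\sqrt{m_b}}\le\frac2{L^2}\qquad(z\not\equiv0). \tag{25}$$

Split $H_b$ into $M$ parts $H_{b,1},\dots,H_{b,M}$ of equal size. We say that an integer $k$ *lies in layer $b$* if $k\bmod m_b\in H_b$. The first layer in which $k$ lies decides its color: if this layer is $b$ and $k\bmod m_b\in H_{b,j}$, then $c(k)=j$. If $k$ lies in no layer, let $c(k)\equiv k\pmod M$.

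This coloring of $\mathbf Z$ has the period $T=M\prod_bm_b$. By the Chinese remainder theorem, the residues of a uniform element of $\{0,\dots,T-1\}$ modulo $M,m_1,\dots,m_{L^2}$ are independent and uniform. Hence each color has frequency $1/M$. The integers in no layer have frequency

$$\upsilon=\prod_b(1-\beta_b)\le e^{-L/2}.$$

We take $K=LT$ and restrict $c$ to $\Gamma$. This coloring is balanced.

*Step 2: translation.* Fix an exponential subspace $\mathcal E$ with generators $\zeta_n^kv_n$. If $\mathcal E=\{0\}$, the point mass at $\infty$ satisfies Eq. (10), so assume $\mathcal E\ne\{0\}$.

For $0\le t<T$, let $c_t(k)=c(k+t)$. Let $\tau_j^t$ be given by Eq. (9) for the coloring $c_t$ and the same $\mathcal E$. We claim that

$$|\tau_j^t-\tau_j^0|\le2Tr=2Kr/L. \tag{26}$$

For a finite set $I\subset\mathbf Z$, let $\mathcal F_I\subset\ell^2(\mathbf Z;\mathbf C^r)$ be spanned by the functions $1_I(k)\,p_{c(k)}^{1/2}\zeta_n^kv_n$. Let $\tau_j[I]$ be the trace of $1_{\{c=j\}}$ times the projection onto $\mathcal F_I$. A shift multiplies each generator of $\mathcal E$ by a scalar, and so $\tau_j^t=\tau_j[\Gamma+t]$.

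Suppose that $I'\subset I$. The elements of $\mathcal F_I$ that vanish outside $I'$ form a subspace of both $\mathcal F_I$ and $\mathcal F_{I'}$. Since $\dim\mathcal F_{I'}\le\dim\mathcal F_I$, its codimension in either space is at most $r|I\setminus I'|$. It follows that $|\tau_j[I]-\tau_j[I']|\le r|I\setminus I'|$. Comparing $\Gamma$ and $\Gamma+t$ with their intersection proves Eq. (26).

*Step 3: one layer.* From now on, $t$ is uniform on $\{0,\dots,T-1\}$. Let $B_b$ be the set of $k\in\Gamma$ for which layer $b$ decides the color of $k+t$, and put

$$\tau_{j,b}^t=\operatorname{tr}\left(1_{B_b\cap\{c_t=j\}}\Pi(p_{c_t})\right).$$

Fix $b$, and condition on the residues of $t$ modulo $M$ and modulo the primes other than $m_b$. Denote the conditional expectation by $\mathbb E_b$. The following objects are then fixed:

- the set $U$ of $k\in\Gamma$ such that $k+t$ lies in none of the layers $1,\dots,b-1$;
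- its parts $U_z=\{k\in U:k\equiv z\pmod{m_b}\}$;
- the weight $w(k)=p_{\tilde c(k+t)}$, where $\tilde c$ is defined like $c$ but with layer $b$ omitted;
- the measures $\nu_{U_z}$ that Lemma 4 (i) assigns to this $w$.

The set $B_b$ is the union of those $U_z$ for which $z+t\in H_b$ modulo $m_b$. The weight $p_{c_t}$ is obtained from $w$ by putting the constant $p_j$ on $U_z$ whenever $z+t\in H_{b,j}$. This is the situation of Lemma 4 (ii).

Each $z$ receives the color $j$ with probability $\beta_b/M$. By Eq. (25), two distinct residues are both selected with probability at most $2/L^2$. Thus $\mathbb E_b|B_b|=\beta_b|U|$, and the expectation of the double sum in Eq. (24) is at most

$$\frac2{L^2}\|1_UY(w)1_U\|_2^2\le\frac{2r|U|}{L^2p_-^2}.$$

Put $\nu_b=\beta_b\sum_z\nu_{U_z}$. This measure has mass $r\,\mathbb E_b|B_b|$ and does not depend on $j$. Equation (24), the Cauchy–Schwarz inequality, and $\beta_b\ge1/(2L)$ give

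$$\left|\mathbb E_b\tau_{j,b}^t-\frac1M\int\frac{p_j\,d\nu_b}{p_j+\kappa}\right|\le\left(\frac{p_+}{p_-}\right)^3\frac{\sqrt{2\beta_b}}L\,r|U|\le\left(\frac{p_+}{p_-}\right)^3\frac{2r}{\sqrt L}\,\mathbb E_b|B_b|. \tag{27}$$

*Step 4: all layers.* The sets $B_b$ are disjoint, and $\sum_b\mathbb E|B_b|=(1-\upsilon)K$. Hence

$$\nu=\frac1{Kr}\sum_b\mathbb E\nu_b+\upsilon\,\delta_\infty$$

is a probability measure, where $\delta_\infty$ is the unit mass at $\infty$. The indices outside all $B_b$ contribute between $0$ and $\upsilon Kr$ to $\mathbb E\tau_j^t$. Take expectations in Eq. (27), sum over $b$, and use Eq. (26). The result is

$$\left|\frac M{Kr}\tau_j^0-\int\frac{p_j\,d\nu}{p_j+\kappa}\right|\le M\left(\frac2{\sqrt L}\left(\frac{p_+}{p_-}\right)^3+e^{-L/2}+\frac2L\right).$$

The right side is independent of $r$ and $\mathcal E$, and it is at most $\eta$ for large $L$. □

### 6.4 Proof of Lemma 3

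Let $l$ run over $\mathbf Z^d\cap[0,\lambda R]^d$, and let $r$ be the number of these points. Then $Kr/M=\ell R^d+o(R^d)$. The functions

$$\phi_{k,l}=\lambda^{-d/2}1_{I_k}e_{l/\lambda}$$

are orthonormal. Let $P$ map a function in $L^2(\bigcup_kI_k)$ to its coefficients in $\ell^2(\Gamma;\mathbf C^r)$. This map is a contraction, and it commutes with multiplication by functions that are constant on each cell.

With $\vartheta(x)=\int_{[0,1]^d}e_x(\xi)\,d\xi$, we have

$$(Pe_x)(k,l)=e^{2\pi ik\lambda x^{(1)}}\,\lambda^{d/2}\vartheta(\lambda x-l),$$

where $x^{(1)}$ is the first coordinate of $x$. Thus $\mathcal E=P\mathcal S_X$ is exponential, and its dimension is at most $|X|$. Put $\omega(k)=p_{c(k)}^{1/2}g_{c(k)}$. Since $P$ is a contraction,

$$\operatorname{dist}_{p^\circ}(g^\circ e_x,\mathcal S_X)^2\ge\|(I-\Pi(p_c))\,\omega Pe_x\|^2. \tag{28}$$

By Plancherel's theorem, $\int_{\mathbf R^d}(Pe_x)(Pe_x)^*dx=I$. The integral of the right side of Eq. (28) over $\mathbf R^d$ is therefore

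$$\operatorname{tr}\left((I-\Pi(p_c))|\omega|^2\right)=\sum_jp_j|g_j|^2\left(\frac{Kr}M-\tau_j(\mathcal E)\right).$$

The part of this integral outside $C_R$ is at most

$$K\max|\omega|^2\sum_l\int_{x\notin[0,\lambda R]^d}|\vartheta(x-l)|^2dx,$$

which does not depend on $X$. Each integral here is at most $1$, and it tends to zero as the distance from $l$ to the boundary of the cube grows. Hence the sum is $o(R^d)$, and Eq. (11) follows. □
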